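# CAN NON-ADAPTIVE GROUP TESTING DO BETTER THAN DISCARDING AND MERGING ITEMS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study group testing with $p$ items and $k$ defectives, where the decoder must output a list of at most $L$ items containing at least $r$ defectives. A test designer can exploit this relaxation by leaving some items untested and merging others into groups. We prove that no non-adaptive design does better, up to $o(k)$ tests, under any fixed binary-input noise channel with finitely many outputs and capacity $C>0$. The optimal number of tests is
$$\frac rC\Big(\log\frac{ep}{k}-\phi(L/r)\Big)+o(k),$$
where $\phi$ interpolates the logarithm linearly between integers. The lower bound is a strong converse, and it assumes that $r=\Omega(k)$, $L=o(p)$ and $k=\Omega(\log^5p)$. The upper bound also assumes that $k-r$ and $L-r$ are at least $k/\log(p/L)$. For fixed $r/k<1$, the optimum exceeds the counting bound by $\Omega(k)$ tests. The converse shows that, given a small sample of the defectives, the remaining listed defectives essentially form a maximal independent set in a known graph. For fixed $r/k<1$ and a class of channels that includes symmetric noise, we also show that two stages save $\Omega(k)$ tests.

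**Keywords:** Group testing, list decoding, partial recovery, strong converse, maximal independent sets

## 1. INTRODUCTION

In group testing, one looks for a few defective items in a large population by testing pools of items. Often it is enough to find most of the defectives and to accept some non-defective items along with them. This paper asks how a test design should make use of that freedom.

The items are $[p]=\{1,\dots,p\}$, and the defective set $S$ is uniform over the subsets of size $k$. The $t$-th of $n$ tests is a set $T_t\subseteq[p]$, and its outcome $Y_t$ is generated by
$$U_t=\mathbb 1\{T_t\cap S\neq\emptyset\},\qquad Y_t\sim W_{U_t},\tag{1}$$
with independent noise in different tests. Here $W_0\ne W_1$ are fixed distributions on a finite alphabet, and $C$ denotes the capacity of this channel. Logarithms are natural unless a base is shown, so noiseless testing has $C=\log2$. A design is *non-adaptive* if all tests are chosen before any outcome is seen.

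From the outcome vector $\mathbf Y$, the decoder forms a list $\mathcal L$ of at most $L$ items. Given an integer $r=(1-\alpha)k\le k$, the error probability is
$$P_{\rm e}=\mathbb P\big[|\mathcal L\cap S|<r\big].\tag{2}$$
This is the criterion of Scarlett and Cevher [1], except that we also permit $L<k$. A full list is thus allowed $k-r$ false negatives and $L-r$ false positives.

### 1.1. Previous Work

For noiseless tests and $k\le L=o(p)$, it was shown in [1] that $(1-o(1))\,r\log_2\frac pL$ tests are necessary. The proof counts the defective sets that one list can serve. If lower-order terms are retained, this *counting bound* reads $nC\ge F_0-o(k)$, where
$$F_0=r\log\frac{ep}k-\log\binom Lr-\alpha k\log\frac1\alpha.\tag{3}$$
This is the rate-distortion bound for describing $S$ by an arbitrary encoder, and it makes no use of the OR in (1).

Two reductions give upper bounds. One can *discard* a fraction $\alpha$ of the items (see [2, Sec. 5.1] and [6, Cor. 1]), and one can *merge* items into groups that are always tested together [1]. They can be combined with the approximate recovery schemes of [3, 4], or of [5] in the noisy case. These results concern the leading term, and they leave an uncertainty of $o(k\log\frac pk)$ tests. When $L=O(k)$, this uncertainty can exceed the whole effect of the list size.

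Criteria that forbid one kind of error entirely were studied in [6]. Correlations between tests were used in [7] to improve the counting bound when $k=\Theta(p)$.

There is a related line of work on approximate membership filters, where merging is known as fingerprinting. Kuszmaul, Liang and Zhou [8] proved that filters with vanishing false positive rate that support insertions and deletions must exceed the counting bound by $\log_2e$ bits per key. With insertions alone, this excess can be avoided [9]. OR tests do not support deletions, so the bound of [8] does not apply to them.

### 1.2. Contributions

Under the assumptions (4) and (6) below, we determine the optimal number of non-adaptive tests to within $o(k)$, for every channel (1). The answer is that *discarding and merging account for the entire benefit of false negatives and false positives at this precision*. When both error allowances are $o(k)$, OR tests meet the counting bound to within $o(k)$. When either allowance is $\Omega(k)$, they cannot. To our knowledge, no converse with this precision was previously known, even for noiseless tests with $L=k$.

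The main step is a structural property of all nearly optimal designs. A small random sample of $S$ lets the decoder remove almost every listed item that does not share many tests with a single defective. Among the surviving items, the defectives form an almost maximal independent set in a graph determined by the design. The number of such sets is essentially largest for a disjoint union of cliques [10, 11], which is the graph produced by merging. The use of a small sample to locate a set is in the spirit of the graph container method [12].

We also show that the restriction to non-adaptive tests cannot be dropped in general.

## 2. MAIN RESULTS

The proofs of the results in this section are given in Section 3. Throughout, the channel is fixed, and $p\to\infty$ along any sequence of parameters with
$$r=\Omega(k),\qquad r\le L=o(p),\qquad \log p=O(k^{1/5}).\tag{4}$$
The last condition holds when $k=\Theta(p^\theta)$ for any $\theta\in(0,1)$.

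Let $\phi:[1,\infty)\to\mathbb R$ equal $\log$ at the integers and be linear between consecutive integers. It is increasing and concave. Define
$$d=\log\frac pL,\qquad F=r\log\frac{ep}{k}-r\,\phi\Big(\frac Lr\Big).\tag{5}$$
Then $d\to\infty$ and $F=rd+O(k)$.

### 2.1. Negative Result

**Theorem 1.** *Assume (4), and fix $\gamma>0$. Every non-adaptive design with $nC\le F-\gamma k$ has $P_{\rm e}\to1$, whatever the decoder.*

The improvement over the counting bound is
$$F-F_0=\Big[\log\binom Lr-r\phi\Big(\frac Lr\Big)\Big]+\alpha k\log\frac1\alpha .$$
Both terms are information that the tests reveal although the decoder does not need it. The first arises because the listed defectives cannot be an arbitrary subset of the list. The second arises because the missed defectives must mostly lie among the items that are rarely tested.

### 2.2. Positive Result

**Theorem 2.** *Assume (4), and suppose that*
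$$\min\{k,L\}-r\ge k/d.\tag{6}$$
*Then there is a non-adaptive design with $nC\le F+o(k)$ and $P_{\rm e}\to0$. It discards a fraction $\alpha-o(1)$ of the items, merges the others into groups of at most two consecutive sizes, and applies a Bernoulli design to the groups.*

The decoder uses exhaustive search. Condition (6) holds for every fixed $\alpha\in(0,1)$ and $L\ge k$, and it also allows $\alpha\to0$. Some such condition is needed, since for $\alpha=0$ even the leading term can be larger [6, Thm. 3].

Under (4) and (6), the least number of non-adaptive tests giving any fixed error probability in $(0,1)$ is therefore
$$n^*=F/C+o(k).\tag{7}$$

The theorems also apply when $k$ and $L$ are small constant fractions of $p$. Fix $\alpha\in(0,1)$, the error probability, and $\gamma>0$. If $k/p\le L/p$ tend to sufficiently small positive constants, then $|Cn^*-F|\le\gamma k$ for all large $p$. Otherwise, a diagonal sequence of counterexamples with $L/p\to0$ would contradict (7). In this regime, the gap from the counting bound is a constant fraction of the number of tests.

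### 2.3. Adaptive Tests

**Theorem 3.** *Assume (4), with $\alpha\in(0,1)$ fixed.*

*(a) Suppose that the tests are noiseless, and fix $\gamma>0$. Every adaptive procedure that uses at most $r\log_2\frac{ep}k-\log_2\binom Lr-\gamma k$ tests has $P_{\rm e}\to1$.*

*(b) Suppose that (6) holds and that $0<W_1(y_0)<W_0(y_0)$ for some output $y_0$. Then there is a two-stage procedure with $P_{\rm e}\to0$ and $nC\le F-ck$, where $c>0$ depends only on $\alpha$ and the channel.*

Part (b) covers symmetric noise with any crossover probability in $(0,\frac12)$. When $L=r+o(k)$ and (6) holds, part (a) matches Theorem 2. For such lists, adaptivity saves only $o(k)$ tests without noise, but $\Omega(k)$ tests with symmetric noise.

## 3. PROOFS

### 3.1. Preliminaries

We write "whp" for probability $1-o(1)$. The standard concentration and correlation inequalities that we use can be found in [14].

Let $q=k/p$, and call $\mu(A)=q|A|$ the *mass* of a set of items. Let $\tilde{\mathbb P}$ be the law under which items are defective independently with probability $q$. Since $\tilde{\mathbb P}[|S|=k]\ge(8k)^{-1/2}$,
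$$\mathbb P[S=s]\le3\sqrt k\;\tilde{\mathbb P}[S=s]\quad\text{for all }s.\tag{8}$$

We also use the following *Poisson approximation*. For a bounded number of disjoint sets $A_j$ of mass $O(\log k)$, the counts $|S\cap A_j|$ are within $o(1)$ in total variation of independent Poisson variables with means $\mu(A_j)$. Indeed, passing from $\mathbb P$ to $\tilde{\mathbb P}$ costs $O(\sum_j|A_j|/p)$ by [13], and each binomial is within $O(q)$ of a Poisson law. The same holds after conditioning on the status of one item outside these sets.

Remove any output that is impossible under both $W_0$ and $W_1$. For the input with $\mathbb P[U=0]=e^{-u}$, let $I(u)$ be the mutual information and let $Q_u=e^{-u}W_0+(1-e^{-u})W_1$ be the output law. The function $I$ has a unique maximizer $\nu\in(0,\infty)$. With $Q=Q_\nu$, we have $D(W_0\|Q)=D(W_1\|Q)=C$. Put $D_*=D(W_1\|W_0)\in(0,\infty]$.

**Lemma 1.** *The function $\psi(u)=e^uI(u)$ is continuous and increasing, with $\psi(0)=0$ and $\psi'(0+)=D_*$. Moreover, $\psi''(u)\le-c_0e^{-u}$ for some $c_0>0$.*

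*Proof.* Let $s=e^{-u}$ and $f(s)=D(W_1\|sW_0+(1-s)W_1)$. Differentiation gives $\psi'(u)=f(s)/s$. We have $f(0)=0$ and
$$f''\ge2c_0:=\sum_yW_1(y)\big(W_0(y)-W_1(y)\big)^2>0.$$
Hence $\psi''(u)=-\frac1s\int_0^svf''(v)\,dv\le-c_0s$. ∎

**Lemma 2.** *Fix a non-adaptive design, a set $V\subseteq[p]$, and a conditional law $\hat Q(\mathbf y\mid S\setminus V)$. Let $a_x(\mathbf y)\ge0$ satisfy $\sum_{x\in[p]}e^{a_x(\mathbf y)}\le3p$ for each $\mathbf y$. Then whp*
$$\sum_{x\in S\cap V}a_x(\mathbf Y)\le\imath+3k,\qquad\text{where }\ \imath=\log\frac{P(\mathbf Y\mid S)}{\hat Q(\mathbf Y\mid S\setminus V)}.$$

*Proof.* By (8) and independence under $\tilde{\mathbb P}$,
$$\mathbb E\exp\Big(\sum_{x\in S\cap V}a_x(\mathbf Y)-\imath\Big)\le3\sqrt k\,\max_{\mathbf y}\prod_{x\in V}\big(1+q(e^{a_x(\mathbf y)}-1)\big)\le3\sqrt k\,e^{2k}.$$
Apply Markov's inequality. ∎

Unless stated otherwise, we use this lemma with $a_x=d\cdot\mathbb 1\{x\in\mathcal L\}$.

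A set of vertices in a graph *dominates* its members and their neighbors. The case $\epsilon=0$ of the next lemma is Nielsen's refinement [10] of the Moon–Moser theorem [11], and we include its short proof. The random-order argument for large $L/i$ is similar to those in [8, 15].

**Lemma 3.** *There is a function $\beta(\epsilon)$, tending to zero as $\epsilon\to0$, with the following property. Let $1\le i\le L$. A graph with at most $L$ vertices has at most $\exp(i\phi(L/i)+\beta(\epsilon)i)$ independent sets of size $i$ that leave at most $\epsilon L$ vertices undominated.*

*Proof.* First let $\epsilon=0$, so that the sets are maximal independent sets. Take a closed neighborhood of minimum size $m$. Every maximal independent set contains one of its $m$ vertices. Deleting that vertex and its neighbors leaves a maximal independent set of size $i-1$ in a graph with at most $L-m$ vertices. By induction, the count is at most the largest product of $i$ positive integers with sum at most $L$. By concavity of $\phi$, this is at most $e^{i\phi(L/i)}$.

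Now let $0<\epsilon<\frac12$, and suppose that $L\le i/\sqrt\epsilon$. There are at most $e^{h(\epsilon)L}\le e^{ih(\epsilon)/\sqrt\epsilon}$ choices for the undominated set, where $h$ is the binary entropy. After this set is deleted, the first case applies.

Finally, suppose that $L>i/\sqrt\epsilon$. Choose $i$ vertices in turn, each uniformly among those not yet dominated, and stop early if none remain. Let $J$ be one of the sets being counted. For a uniformly random ordering of $J$, let $u_j$ be the number of vertices undominated by its first $j$ members. Then $\mathbb Eu_j\le L(\epsilon+1-j/i)$. By Jensen's inequality, the procedure outputs $J$ with probability
$$i!\;\mathbb E\prod_{j=0}^{i-1}u_j^{-1}\ge i!\prod_{j=0}^{i-1}(\mathbb Eu_j)^{-1}.$$
Using $\log(1+v)\le\sqrt v$, the number of sets $J$ is therefore at most
$$\Big(\frac Li\Big)^i\prod_{m=1}^i\Big(1+\frac{\epsilon i}m\Big)\le\Big(\frac Li\Big)^ie^{2i\sqrt\epsilon}.$$
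It remains to note that $\log u-\phi(u)\to0$ as $u\to\infty$. ∎

### 3.2. Proof of Theorem 1

Suppose that the success probability is bounded away from zero along a subsequence. By averaging, we may take the design and decoder to be deterministic. By adding empty tests, we may take $n=\lfloor(F-\gamma k)/C\rfloor$. We say that a statement holds *whp on success* if the probability that decoding succeeds and the statement fails is $o(1)$.

**Step 1: Removing items that lie in too many tests.** Call a test *small* if its mass is at most $\log k$. Any other test misses $S$ with probability at most $1/k$. Let $V_0$ be the set of items lying in more than $nk^{-1/3}$ small tests. Then $\mu(V_0)\le k^{1/3}\log k$.

By Markov's inequality, there is a value $s_0$ of $S\cap V_0$, with $|s_0|\le\sqrt k$, that has two further properties. Given $S\cap V_0=s_0$, the success probability is still bounded away from zero, and the expected number of non-small tests missing $S$ is at most $n/\sqrt k$.

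Condition on this value and delete $V_0$. Replace each test that meets $s_0$ by the test containing all remaining items. This gives an instance of the same problem, in which $k$ and $r$ are reduced by $|s_0|$ and $p$ is multiplied by $1-o(1)$. The value of $F$ changes by $O(\sqrt k\log p)+o(k)=o(k)$.

We keep the original notation for the new instance. It satisfies
$$nC\le F-\gamma k/2,\qquad nC=rd+O(k).\tag{9}$$
Let $\mathcal T$ be the set of small tests that were not replaced. They have mass $O(\log k)$, and
$$\sum_{t,t'\in\mathcal T}\mu(T_t\cap T_{t'})=o(n^2),\qquad\sum_{t\notin\mathcal T}\mathbb P[U_t=0]=o(n).\tag{10}$$

Define $\imath^*=\sum_t\log\frac{W_{U_t}(Y_t)}{Q(Y_t)}$. Given $S$, its terms are independent and bounded, with mean $C$. Since $\sqrt n=o(k)$,
$$\imath^*=nC+o(k)\quad\text{whp}.\tag{11}$$

**Step 2: Most tests have mass near $\nu$ and small overlaps.** We claim that there is a set $\mathcal G$ of $n-o(n)$ tests such that, uniformly over distinct $t,t'\in\mathcal G$,
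$$\mu(T_t)=\nu+o(1),\qquad\mu(T_t\cap T_{t'})=o(1).\tag{12}$$

Fix $\zeta\in(0,\nu/2)$. Among the tests of $\mathcal T$ with mass within $\zeta$ of $\nu$, choose a maximal collection of disjoint pairs whose intersections have mass above $\zeta$. Let $\mathcal G$ consist of those among these tests that remain unpaired.

Partition all tests into blocks, namely the chosen pairs and singletons. Apply Lemma 2 with $V=[p]$, taking $\hat Q$ to be the product of the outcome laws of the blocks. Then $\imath=\sum_b\imath_b$, and $\mathbb E\imath_b=I(U_b;Y_b)$. The $\imath_b$ have uniformly bounded fourth moments, since the alphabets are bounded.

For a singleton, $\mathbb E|\imath_t|\to0$ as $\mathbb P[U_t=0]\to0$. By (10), the tests outside $\mathcal T$ therefore contribute $o(n)$ whp. Also by (10), all but $o(n^2)$ pairs of blocks in $\mathcal T$ overlap in mass $o(1)$. Such pairs have covariance $o(1)$, by Poisson approximation and the moment bound. Hence the sum over blocks in $\mathcal T$ is whp within $o(n)$ of its mean.

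Each test in $\mathcal G$ contributes mean at most $C$. A singleton in $\mathcal T\setminus\mathcal G$ contributes mean at most $C-c$, for some $c=c(\zeta)>0$. For a chosen pair,
$$\operatorname{Cov}(U_t,U_{t'})=e^{-\mu(T_t)-\mu(T_{t'})}\big(e^{\mu(T_t\cap T_{t'})}-1\big)+o(1),$$
which is bounded away from zero. Since $W_0\ne W_1$, Pinsker's inequality shows that $I(Y_t;Y_{t'})$ is also bounded away from zero. The pair contributes mean at most $2C-I(Y_t;Y_{t'})$.

After decreasing $c$, we thus have $\imath\le nC-c(n-|\mathcal G|)+o(n)$ whp. Lemma 2 and (9) give $\imath\ge nC-o(n)$ whp on success. Therefore $|\mathcal G|=n-o(n)$. Letting $\zeta\to0$ slowly proves the claim.

**Step 3: Statistics of a single item.** Let $\partial x$ be the set of tests in $\mathcal G$ that contain $x$. Call $x$ *light* if $|\partial x|\le\sqrt d$.

Fix a small $\epsilon>0$. Let $R$ contain each member of $S$ independently with probability $\epsilon$, independently of the noise. For a non-light item $x$ and a set $A\subseteq[p]$, let $\pi_x^A$ be the empirical distribution of the pairs
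$$\big(Y_t,\ |(T_t\cap A)\setminus\{x\}|\big),\qquad t\in\partial x.$$
We compare such distributions using $\|\pi-\pi'\|=\sum_{y,j}2^{-j}|\pi(y,j)-\pi'(y,j)|$. Put $\pi^*=W_1\times{\rm Poisson}(\epsilon\nu)$.

By (12) and Poisson approximation, given the status of $x$, the pairs for any two different tests are asymptotically independent. Chebyshev's inequality gives the following, uniformly over non-light $x$.

- **(a)** Given $x\in S$, we have $\|\pi_x^R-\pi^*\|\to0$ in probability, and the empirical law of $(Y_t)_{t\in\partial x}$ tends to $W_1$ in probability.
- **(b)** Given $x\notin S$, the empirical law of $(Y_t)_{t\in\partial x}$ tends to $Q\neq W_1$ in probability.

For non-light $x$ and any $z$, let $\omega(x,z)=|\partial x\cap\partial z|/|\partial x|$. By (12),
$$\mathbb E\Big[\sum_{z\in S\setminus\{x\}}\omega(x,z)^2\ \Big|\ x\in S\Big]\le\frac1{|\partial x|^2}\sum_{t,t'\in\partial x}\mu(T_t\cap T_{t'})=o(1).$$
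Say that $z$ *covers* $x$ if $\omega(x,z)>\eta$, where $\eta\to0$ sufficiently slowly. In particular, $x$ covers itself. Markov's inequality gives a third fact.

- **(c)** Whp, only $o(k)$ non-light defectives are covered by another defective.

**Step 4: Which defectives are listed.** We first show that whp on success,
$$\text{only }o(k)\text{ non-light defectives lie outside }\mathcal L.\tag{13}$$

Let $\mathcal L'$ contain the non-light items whose empirical outcome law is closer to $W_1$ than to $Q$. By (a), it whp contains all but $o(k)$ non-light defectives. By (b), its expected size is $o(p)$, so $|\mathcal L'|\le pe^{-a}$ whp for some $a\to\infty$. Replace $\mathcal L'$ by the empty set when this bound fails.

Apply Lemma 2 with $V=[p]$ and $\hat Q=Q^n$. Take $a_x$ to be $d$ on $\mathcal L$, to be $a$ on $\mathcal L'\setminus\mathcal L$, and to be zero elsewhere. By (9) and (11), whp on success
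$$rd+a\,|S\cap(\mathcal L'\setminus\mathcal L)|\le rd+O(k).$$
This proves (13).

Next, we show that for any deterministic set $V$, whp
$$d\,|S\cap V\cap\mathcal L|\le ne^{-\nu}\psi(v)+o(n),\qquad v=\frac qn\sum_{x\in V}|\partial x|.\tag{14}$$

Let $v_t=\mu(T_t\cap V)$, and use a product law $\hat Q$ in Lemma 2. For $t\notin\mathcal G$, its factor is $Q$, and these tests contribute $o(n)$ to $\imath$. For $t\in\mathcal G$, the factor is $W_1$ if $T_t$ meets $S\setminus V$, and is $Q_{v_t}$ otherwise.

The term of $\imath$ for $t\in\mathcal G$ is bounded, except on an event of probability at most $v_t$, where it is $O(1+|\log v_t|)$. Its fourth moment is therefore bounded. By Poisson approximation and (12), its mean is
$$e^{-(\nu-v_t)}I(v_t)+o(1)=e^{-\nu}\psi(v_t)+o(1),$$
and distinct terms have covariance $o(1)$. Chebyshev's inequality and the concavity of $\psi$ give (14).

Take $V$ to be the set of light items. Then $v\le k\sqrt d/n\to0$, so
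$$\text{whp, only }o(k)\text{ light defectives lie in }\mathcal L.\tag{15}$$
Thus, with probability bounded away from zero, at least $r-o(k)$ defectives are non-light. Their number has variance at most $k$, so
$$\mu(\{\text{non-light items}\})\ge r-o(k).\tag{16}$$

Now fix $\delta\in(0,1)$. Call a non-light item *heavy* if $|\partial x|\ge(1+\delta)e^\nu d/D_*$, and *medium* otherwise. If $D_*=\infty$, there are no medium items.

Otherwise, let the medium items have mass $\kappa k$, and apply (14) to them. By (13), the left side is $\kappa kd-o(kd)$ whp on success. On the right side,
$$v\le\bar v:=(1+\delta)\kappa e^\nu kd/(D_*n).$$
The quantity $\bar v$ is bounded, so Lemma 1 gives $\psi(v)\le D_*\bar v-\Omega(\bar v^2)$. Dividing by $kd$ yields
$$\kappa\le(1+\delta)\kappa-c_1\kappa^2+o(1),$$
where $c_1>0$ does not depend on $\delta$. Hence $\limsup\kappa\le\delta/c_1$. We choose $\delta$ so small that
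$$\text{whp, at most }\epsilon k/2\text{ defectives are medium}.\tag{17}$$

**Step 5: The sample removes uncovered items from the list.** For a constant $\tau>0$, define
$$\mathcal K=\{x\in\mathcal L:\ x\text{ is heavy and }\|\pi_x^R-\pi^*\|\le\tau\}.$$
This set is a function of $(\mathbf Y,R)$ alone. We claim that, for sufficiently small $\tau$,
$$\text{whp, all but }o(L)\text{ items of }\mathcal K\text{ are covered by a defective}.\tag{18}$$

Condition on $(S,\mathbf Y)$, which fixes $\mathcal L$. Let $x\in\mathcal L$ be heavy and covered by no defective, so that $x\notin S$. The conditional mean of $\pi_x^R$ is $\Theta\pi_x^S$, where $\Theta$ replaces a count $j$ by a ${\rm Binomial}(j,\epsilon)$ count.

Let $Z$ be the fraction of tests in $\partial x$ with $Y_t=y$ and $|T_t\cap R|\ge j$. Removing one item $z$ from $R$ decreases $Z$ by at most $\omega(x,z)\le\eta$. These decreases sum to at most $j$ over $z\in R$, since only tests with exactly $j$ sampled items contribute. The Efron–Stein inequality gives $\operatorname{Var}Z\le j\eta$. Taking differences in $j$, we obtain
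$$\mathbb E\big[\|\pi_x^R-\Theta\pi_x^S\|\ \big|\ S,\mathbf Y\big]=O(\sqrt\eta).$$
Whp, all but $o(L)$ uncovered items of $\mathcal K$ therefore satisfy $\|\Theta\pi_x^S-\pi^*\|\le2\tau$.

For every $\xi>0$, we can choose $\tau$ so that each distribution $\pi$ with $\|\Theta\pi-\pi^*\|\le2\tau$ satisfies
$$|\pi(y,0)-e^{-\nu}W_1(y)|\le\xi\quad\text{for all }y.\tag{19}$$
To see this, suppose that $\|\Theta\pi_m-\pi^*\|\to0$, and put $G_m(s)=\sum_j\pi_m(y,j)s^j$. The corresponding generating function of $\Theta\pi_m$ is $G_m(1-\epsilon+\epsilon s)$. Hence $G_m(s)\to W_1(y)e^{\nu(s-1)}$ for $s\in(1-\epsilon,1)$. The $G_m$ are analytic and bounded by one in the unit disc. By Vitali's theorem, the convergence also holds at $s=0$, as required.

It remains to count the heavy items $x\notin S$ for which $\pi_x^S$ satisfies (19). For such an item, a fraction $e^{-\nu}+O(\xi)$ of the tests in $\partial x$ contain no defective, and their empirical outcome law is within $O(\xi)$ of $W_1$. Given $S$, however, these outcomes are independent with law $W_0$.

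If $D_*=\infty$, this is impossible for small $\xi$. Otherwise, by the method of types and lower semicontinuity of divergence, its probability is at most
$$\exp\big(-|\partial x|(e^{-\nu}D_*-\xi'-o(1))\big),$$
where $\xi'\to0$ as $\xi\to0$. Since $x$ is heavy, this is at most $e^{-(1+\delta/2)d}$ for small $\xi$. Summing over all $p=Le^d$ items gives an expected count of $o(L)$. This proves (18).

**Step 6: Counting.** Let $\Gamma$ be the graph on the non-light items in which two distinct items are adjacent if either covers the other. For $B\subseteq[p]$, let $\mathcal K_B$ be the set of items of $\mathcal K$ covered by no item of $B$.

For each outcome vector $\mathbf y$, let $\mathcal F_{\mathbf y}$ be the family of $k$-sets $s$ that satisfy the following conditions, with $\mathcal L=\mathcal L(\mathbf y)$.

1. We have $|s\cap\mathcal L|\ge r$.
2. The set $s\setminus\mathcal L$ contains at most $\epsilon k$ non-light items.
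3. There are sets $R\subseteq B\subseteq s$, with $|R|\le2\epsilon k$ and $|B\cap\mathcal L|\le3\epsilon k$, such that $s\setminus B$ is an independent set of $\Gamma[\mathcal K_B]$ that leaves at most $\epsilon L$ of its vertices undominated. Here $\mathcal K$ is computed from $(\mathbf y,R)$.

Whp on success, $S\in\mathcal F_{\mathbf Y}$. The first condition is success itself, and the second follows from (13).

For the third, take the sample $R$, which whp has size at most $2\epsilon k$. Let $J$ consist of the defectives in $\mathcal K\setminus R$ that no other defective covers, and put $B=S\setminus J$. Then $J$ is an independent subset of $\mathcal K_B$. A vertex of $\mathcal K_B$ that $J$ does not dominate is covered by no defective, so (18) bounds the number of such vertices. Finally, (a), (c), (15) and (17) give $|B\cap\mathcal L|\le|R|+\epsilon k/2+o(k)\le3\epsilon k$.

We now bound $\tilde{\mathbb P}[S\in\mathcal F_{\mathbf y}]$ for fixed $\mathbf y$ and large $p$. Below, $\beta$ denotes a constant that may change from line to line and tends to zero with $\epsilon$.

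Since $\mu(\mathcal L)=o(k)$, (16) shows that the non-light items outside $\mathcal L$ have mass at least $r-o(k)$. By Chernoff's bound, the second condition has probability at most
$$\epsilon^{-\epsilon k}e^{-(1-\epsilon)(r-o(k))}\le e^{-r+\beta k}.\tag{20}$$

Fix $s\setminus\mathcal L$, which is necessarily contained in $B$. To specify $s\cap\mathcal L$, choose in turn the set $B\cap\mathcal L$ of some size $f$, the subset $R\subseteq B$, and the set $s\setminus B$ of some size $i$. There are at most $e^{\beta k}$ choices of $R$. The graph $\Gamma[\mathcal K_B]$ is then determined, so Lemma 3 applies. The conditional probability that $S\in\mathcal F_{\mathbf y}$ is therefore at most
$$e^{\beta k}\sum_{f,i}\binom Lfq^{f+i}e^{i\phi(L/i)},\tag{21}$$
where the sum is over $f\le3\epsilon k$ and $r-f\le i\le\min\{k,L\}$.

Since $q=e^{-d}k/L$, we have $\binom Lfq^f\le e^{-fd}k^f/f!\le e^{-fd+\beta k}$, and
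$$q^ie^{i\phi(L/i)}=e^{-id+g(i)},\qquad g(i):=i\phi(L/i)-i\log(L/k).$$
The function $g$ is $O(1)$-Lipschitz on $[r/2,\min\{k,L\}]$, because $|\phi(u)-\log u|\le1$ and $0\le u\phi'(u)\le2$. For small $\epsilon$, this interval contains every $i$ in (21). Using $|i-r|\le(i+f-r)+f$ and $d\to\infty$, we get
$$-(i+f)d+g(i)\le-rd+g(r)+\beta k.$$
The sum in (21) has $O(k^2)$ terms, and $F=rd+r-g(r)$. Combining (20) and (21) gives
$$\tilde{\mathbb P}[S\in\mathcal F_{\mathbf y}]\le e^{-F+\beta k}\quad\text{for all }\mathbf y.$$

On the event $\imath^*\le nC+\epsilon k$, we have $P(\mathbf Y\mid S)\le e^{nC+\epsilon k}Q^n(\mathbf Y)$. By (8), (9) and (11),
$$\mathbb P[S\in\mathcal F_{\mathbf Y}]\le o(1)+3\sqrt k\,e^{nC+\epsilon k}\sum_{\mathbf y}Q^n(\mathbf y)\,\tilde{\mathbb P}[S\in\mathcal F_{\mathbf y}]\le o(1)+e^{-\gamma k/2+\beta k}.$$
For small $\epsilon$, this tends to zero. Since $S\in\mathcal F_{\mathbf Y}$ whp on success, the success probability also tends to zero, which is a contradiction. ∎

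### 3.3. Proof of Theorem 2

Put $\Delta=k/d^2$. By (4), $\Delta=\Omega(k^{3/5})$. We need an approximate recovery result that is accurate to $o(k)$ tests. Its proof adapts the threshold decoder of [3].

**Lemma 4.** *Consider $N=O(ke^d)$ items, and let $K=\Theta(k)$ and $H=Kd+O(k)$. Let $w$ be a distribution on sets of items such that, for some $M=O(1)$,*
$$w(\{s:s\supseteq A\})\le(Me^{-d})^{|A|}\quad\text{for all }A.\tag{22}$$
*Call $s$ admissible if $\big||s|-K\big|\le\Delta$ and $w(s)\ge e^{-H}$. Fix $\gamma>0$. There is a Bernoulli design with $n=\lceil(H+\gamma k)/C\rceil$ tests, and a decoder, such that whp the output differs from the defective set in at most $4\Delta$ items. This holds uniformly over admissible defective sets.*

*Proof.* Place each item in each test independently with probability $1-e^{-\nu/K}$. For admissible $s$ and $A\subsetneq s$, put $\ell=|s\setminus A|$ and
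$$\imath(s,A)=\sum_{t:\,T_t\cap A=\emptyset}\log\frac{W_{U_t(s)}(Y_t)}{Q_{\nu\ell/K}(Y_t)},$$
where $U_t(s)=\mathbb 1\{T_t\cap s\ne\emptyset\}$. Define
$$w(s\mid A)=\begin{cases}\binom N\ell^{-1},&\ell\le|s|/2,\\ w(s)/w(\{s':s'\supseteq A\}),&\ell>|s|/2.\end{cases}$$
For fixed $A$, these weights sum to $O(k)$ over $s$.

Let $K_+=\lfloor K+\Delta\rfloor$. The decoder outputs any admissible $s$ such that
$$\imath(s,A)\ge\log\frac{k^3\binom{K_+}{|A|}}{w(s\mid A)}\quad\text{for all }A\subseteq s\text{ with }|s\setminus A|\ge\Delta.\tag{23}$$

Let $s$ now be the true set. Suppose that $s'$ is admissible and $|s'\setminus s|\ge\Delta$, and take $A=s\cap s'$. Averaging over the tests joined by the items of $s'\setminus s$ gives $\mathbb Ee^{\imath(s',A)}=1$. By Markov's inequality and a union bound, the probability that some such $s'$ satisfies (23) is $O(1/k)$. Every other admissible set is within distance $4\Delta$ of $s$.

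It remains to show that $s$ satisfies (23) whp. Put $\lambda=\ell/|s|$ and $\nu'=\nu|s|/K=\nu+O(d^{-2})$. Then $nI(\nu')=nC-o(k)$, and Lemma 1 gives
$$\mathbb E\,\imath(s,A)=ne^{-\nu'}\psi(\lambda\nu')\ge\lambda(H+\gamma k/2)+\Omega\big(\lambda(1-\lambda)kd\big).\tag{24}$$

*Case $\lambda\le\frac12$.* Since $\ell\ge\Delta$ and $\ell\le K_+-|A|\le3\ell$, the threshold in (23) is at most $\ell d+O(\ell\log d)$. By (24), the mean exceeds it by $\Omega(\ell d)$.

The $n$ independent terms of $\imath(s,A)$ are bounded below by a constant. Each is $O(\log d)$ on an event of probability $O(\lambda)$, and is $O(\lambda)$ otherwise. Their second moments therefore sum to $O(\ell d\log^2d)$. The one-sided Bernstein inequality bounds the failure probability by $\exp(-\Omega(\ell d/\log^2d))$. There are only $e^{O(\ell\log d)}$ sets $A$ for each $\ell$, so the union bound tends to zero.

*Case $\lambda>\frac12$.* Put $b=|A|d+k$. Uniformly in $A$, we have $\log\binom{K_+}{|A|}=o(b)$. By (22), the threshold is at most $H-|A|d+o(b)=\lambda H+o(b)$. By (24), the mean exceeds it by $\Omega(b)$.

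The single variable $\imath(s,\emptyset)$ is whp within $o(k)$ of its mean. The difference $\imath(s,\emptyset)-\imath(s,A)$ is a sum of independent bounded terms. Each term is $O(|A|/k)$ unless the test meets $A$, which happens with probability $O(|A|/k)$. The second moments thus sum to $O(b)$. By Bernstein's inequality, a deviation of order $b$ has probability $e^{-\Omega(b)}$. The union bound over $A$ again tends to zero. ∎

We now describe the design. Let
$$K=r(1+d^{-3/2}),\qquad\bar m=\frac Lr(1-2d^{-3/2}),\qquad m=\lfloor\bar m\rfloor.$$
By (6), $K\le k$ and $\bar m\ge1$ for large $p$.

Keep items of total mass $K$, and discard the others. Divide a fraction $\bar m-m$ of the kept items into groups of size $m+1$, and the rest into groups of size $m$. Each group has mass $\Theta(e^{-d})$. Thus there are $O(ke^d)$ groups, and rounding affects only mass $o(1)$.

Let $s$ be the set of groups that contain a defective, and let $w$ be its law under $\tilde{\mathbb P}$. This law satisfies (22). By Chernoff's bound and (8), the numbers of groups in $s$ of the two sizes are whp $(\bar m-m)K+o(\Delta)$ and $(1-\bar m+m)K+o(\Delta)$. The groups outside $s$ have total mass $K-o(k)$. Hence, whp,
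$$-\log w(s)=\sum_{G\in s}\log\frac1{q|G|}+K+o(k)=K\Big(\log\frac eq-\phi(\bar m)\Big)+o(k)=F+o(k).\tag{25}$$

Apply Lemma 4 to the groups with $H=F+o(k)$, and output the union of the decoded groups. Whp, this list contains at least $K-O(\Delta)\ge r$ defectives. Its size is at most
$$\bar m\big(K+O(\Delta)\big)\le L\big(1-d^{-3/2}+O(d^{-2})\big)\le L.$$
Letting $\gamma\to0$ slowly completes the proof. ∎

### 3.4. Proof of Theorem 3

**Part (a).** We may take the procedure to be a deterministic binary decision tree of depth at most $n$. Fix $\epsilon\in(0,\gamma/2)$. For a leaf $\mathbf y$ with list $\mathcal L$, let $N_{\mathbf y}$ be the union of its negative tests, and put $Z_{\mathbf y}=[p]\setminus(N_{\mathbf y}\cup\mathcal L)$. For a defective set of size $k$, success requires both $|S\cap Z_{\mathbf y}|\le\alpha k$ and $|S\cap\mathcal L|\ge r$.

Suppose first that $\mu(Z_{\mathbf y})\ge(\alpha+\epsilon)k$. Under $\tilde{\mathbb P}$, the law of $S$ given the leaf is a product measure on $[p]\setminus N_{\mathbf y}$, conditioned on an increasing event. By Harris's inequality and Chernoff's bound, the first requirement has conditional probability $e^{-\Omega(k)}$.

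For any other leaf, $\mu(N_{\mathbf y}\setminus\mathcal L)\ge r-\epsilon k-o(k)$. Independence gives
$$\tilde{\mathbb P}\big[\mathbf Y=\mathbf y,\ |S\cap\mathcal L|\ge r\big]\le e^{-r+\epsilon k+o(k)}\binom Lrq^r.$$
Summing over at most $2^n$ leaves and applying (8) proves the claim.

**Part (b).** Keep $K$ and $\bar m$ from Section 3.3. Form $b=\lfloor\min\{\alpha,1-\alpha\}k/(2\nu)\rfloor$ disjoint pools, each of mass $\nu+O(e^{-d})$. Divide each pool into groups in the same proportions as before, up to an error of $O(e^{-d})$.

In the first stage, test each pool once and discard those with outcome $y_0$. Keep the other pools. Also keep untested items, grouped in the same way, of mass $K-b\nu(1-W_1(y_0))$. The choice of $b$ ensures that this mass is positive and available.

Let $s$ be the set of kept groups that contain a defective. Let $w$ be its posterior law under $\tilde{\mathbb P}$, given the first stage. The pools remain independent, and each has posterior density $(1+o(1))W_U(Y)/Q(Y)=O(1)$ relative to its prior. Thus (22) holds.

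Put $\sigma_0=1-e^{-\nu}$ and $\sigma=\sigma_0W_1(y_0)/Q(y_0)$. The assumption on $y_0$ gives $0<\sigma<\sigma_0$. Write $D_2$ for the binary divergence in nats. Bernstein's inequality under $\tilde{\mathbb P}$, together with (8), shows that the following hold whp.

- The numbers of groups in $s$ of the two sizes are as in Section 3.3, up to $o(\Delta)$.
- The kept mass is $K-b\nu\big(Q(y_0)-W_1(y_0)\big)+o(k)$.
- The sum of $\log\frac{W_U(Y)}{Q(Y)}$ over the kept pools is $b\big(C-Q(y_0)D_2(\sigma\|\sigma_0)\big)+o(k)$.

The calculation in (25) now gives
$$-\log w(s)=F-bC-b\,Q(y_0)\,\chi(\sigma)+o(k),$$
where
$$\chi(\sigma)=\nu\Big(1-\frac\sigma{\sigma_0}\Big)-D_2(\sigma\|\sigma_0).$$
The function $\chi$ is strictly concave and vanishes at $0$ and at $\sigma_0$, so $\chi(\sigma)>0$.

Use Lemma 4 for the second stage, and form the list as before. The total number of tests, including the first $b$, satisfies
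$$nC\le F-b\,Q(y_0)\,\chi(\sigma)+\gamma k+o(k).$$
Taking $\gamma$ small proves the claim. ∎

## 4. EXAMPLES

This section evaluates (7) for noiseless tests, under (4) and (6). The numbers come from the formulas and are not simulation results.

### 4.1. Partial Recovery

For $L=k$ and fixed $\alpha\in(0,\frac12]$,
$$n^*=(1-\alpha)k\log_2\frac{ep}k-\alpha k+o(k).$$
Each permitted false positive saves one test, since it allows one defective to be merged with a partner. More generally, for fixed $r$ and up to $o(k)$ tests in total, the first $r$ false positives save one test each. The next $r$ save $\log_2\frac32$ tests each, the next $r$ save $\log_2\frac43$ each, and so on.

### 4.2. List Decoding

When $L/k\to\infty$,
$$n^*=(1-\alpha)k\log_2\frac{e(1-\alpha)p}{L}+o(k).$$
The table gives the limiting excess of $n^*$ over the counting bound (3), in tests per defective.

| | $L=k$ | $L=2k$ | $L/k\to\infty$ |
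|---|---|---|---|
| $\alpha\to0$ | 0 | 1.00 | 1.44 |
| $\alpha=0.1$ | 0.70 | 1.30 | 1.63 |
| $\alpha=0.5$ | 1.00 | 1.12 | 1.22 |

The top right entry is $\log_2e$, the excess that [8] found for filters with deletions. Here it is forced by the OR tests alone.

## 5. CONCLUSION

Under (4) and (6), discarding and merging items is optimal for non-adaptive group testing to within $o(k)$ tests, for every fixed channel of the form (1). This gives the value of a longer list even when $L=O(k)$, where the leading term shows no gain. For fixed $\alpha\in(0,1)$, a second stage saves $\Omega(k)$ further tests under symmetric noise.

We have not determined the adaptive optimum at this precision, except for noiseless tests with fixed $\alpha$ and $L=r+o(k)$. In particular, we do not know whether adaptivity can improve on merging for noiseless tests with long lists. It would also be useful to attain (7) with an efficient decoder, and to find the exact constant when $L/p$ is not small.
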